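\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\allowdisplaybreaks

\title{Sharp Worst-Case Gaps for Conic Relaxations of a Separable Function over the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we establish limits on the conic relaxations that Dey and Kocuk proposed for the set $\cS^\kappa=\{(x,y): x\in\Delta^n,\ y_j=x_j^\kappa\}$, where $\Delta^n$ is the standard simplex. They conjectured that $3\times3$ principal minors give the same relaxation as the full semidefinite constraint. We disprove this for every $\kappa>1$ and every $n\ge4$. We then study the largest additive gap over linear objectives whose $y$-coefficients are at least $-1$. For $\kappa=2$, the full semidefinite relaxation is known to be exact. We prove that the $3\times3$ relaxation has gap at most $4/27$ and that this constant is best possible in a strong sense: every relaxation described in the lifted variables $(x,X)$ by $\exp(o(n))$ arbitrary linear matrix inequalities of order $o(n)$ has gap at least $4/27-o(1)$. With all principal submatrices of order $k$, where $3\le k<n$, the gap is $\Theta((1-k/n)^3)$. For $1<\kappa<2$ and $n\ge1+\kappa^{2/(2-\kappa)}$, we show that all nine relaxations of Dey and Kocuk have exactly the same worst-case gap.
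\end{abstract}

\section{Introduction}

Let $\kappa>1$, let $\Delta^n=\{x\in\RR^n_+:\sum_jx_j=1\}$, and define
\[
\cS^\kappa=\{(x,y)\in\Delta^n\times\RR^n:\ y_j=x_j^\kappa,\ j=1,\dots,n\}.
\]
Linear optimization over $\cS^2$ is separable standard quadratic programming~\cite{BL}. For general $\kappa$, the set describes identical pipes that supply one node of a gas or water network~\cite{DK}. We measure a relaxation $\cT\supseteq\cS^\kappa$ by its \emph{worst-case gap}
\[
\Gamma(\cT)=\sup_{\alpha\in\RR^n,\ \beta\ge-e}\Big\{\min_{(x,y)\in\cS^\kappa}(\alpha^Tx+\beta^Ty)-\inf_{(x,y)\in\cT}(\alpha^Tx+\beta^Ty)\Big\},
\]
where $e$ is the all-ones vector. Only the concave terms of the objective are normalized, as in the approximation guarantee of~\cite{DK}.

Dey and Kocuk~\cite{DK} compare nine relaxations of $\cS^\kappa$. The weakest one, called \textbf{P}, replaces $y_j=x_j^\kappa$ with $x_j^\kappa\le y_j\le x_j$. By~\cite[Propositions 10 and 12]{DK}, its worst-case gap is at most
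\[
c_\kappa:=\max_{t\in[0,1]}(t-t^\kappa)=\kappa^{\frac1{1-\kappa}}-\kappa^{\frac\kappa{1-\kappa}},
\]
which is $1/4$ for $\kappa=2$. The other eight use a matrix variable $X$ in place of $xx^T$, with constraints from the Reformulation-Linearization Technique (RLT)~\cite{SA}, semidefinite programming and the Reformulation-Perspectification Technique (RPT)~\cite{ZMH}. Two conjectures are posed in~\cite{DK}. The first says that the relaxation \textbf{PRS}, which combines RLT with one large semidefinite constraint, is exact for $\kappa=2$. It was proved by Blekherman, Dey, Dunbar and Kocuk~\cite{BDDK}. The second says that \textbf{PRS} equals the relaxation \textbf{PRs$^3$}, which keeps only certain $3\times3$ principal submatrices. To our knowledge, the second conjecture has not been settled, and no guarantee better than $c_\kappa$ has been given for \textbf{PRs$^3$}.

Our aim is to find out how much is lost by using small blocks. The closest earlier results concern the positive semidefinite cone itself. Blekherman, Dey, Molinaro and Sun~\cite{BDMS} bound the error of imposing only $k\times k$ principal submatrices. Song and Parrilo~\cite{SP} show that a constant-factor approximation of that cone needs superpolynomially many small blocks. These results do not decide our question, since here $X$ also satisfies the RLT constraints and the objective sees only $x$ and $\diag(X)$. In fact, $\cS^2$ behaves differently from that cone once more variables are allowed (Remark~\ref{rem:aux}).

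Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:conj}, we show that the second conjecture fails for every $\kappa>1$ and $n\ge4$ (Theorem~\ref{thm:conj}).
\item In Section~\ref{sec:quad}, we take $\kappa=2$ and consider relaxations given by linear matrix inequalities (LMIs) in $(x,X)$.
\begin{itemize}
\item An exact relaxation of this kind must contain a block of order at least $n$ (Proposition~\ref{prop:order}).
\item The gap of \textbf{PRs$^3$} is at most $4/27$ (Theorem~\ref{thm:upper}). No choice of $\exp(o(n))$ LMIs of order $o(n)$ does better as $n\to\infty$ (Theorem~\ref{thm:lower}). This pair of bounds is our main result.
\item Principal submatrices of order $3\le k<n$ leave a gap of order $(1-k/n)^3$. The same holds after they are combined with any fixed level of RLT and RPT products (Theorem~\ref{thm:cubic}).
\end{itemize}
\item In Section~\ref{sec:other}, we show that for $1<\kappa<2$ and $n\ge1+\kappa^{2/(2-\kappa)}$, each of the nine relaxations has gap exactly $c_\kappa$. For $\kappa>2$, each has gap at least $c_{\kappa/2}$ (Theorem~\ref{thm:other}).
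\end{itemize}

\noindent\textbf{Notation}: We assume $n\ge2$ and put $r=n-1$. We write $e^j$ for the $j$-th unit vector, $\mathbb S^n$ for the symmetric $n\times n$ matrices, $a_+=\max\{a,0\}$, and $x(J)=\sum_{j\in J}x_j$. Polynomials are written in the indeterminates $\xi=(\xi_1,\dots,\xi_n)$. An affine function $\ell=v_0+\sum_jv_j\xi_j$ is \emph{$k$-sparse} if at most $k$ of $v_0,\dots,v_n$ are nonzero.

\section{Relaxations and Test Points}

In this section, we define the relaxations and the family of points behind all our lower bounds.

\subsection{Relaxations}

The lifted variables lie in the affine space $\cA=\{(x,X)\in\RR^n\times\mathbb S^n: e^Tx=1,\ Xe=x\}$, which contains $\cK=\conv\{(x,xx^T):x\in\Delta^n\}$. Let
\[
M(x,X)=\begin{bmatrix}X&x\\x^T&1\end{bmatrix}.
\]
For $k\ge2$, let $\cR_k$ be the set of $(x,X)\in\cA$ such that $X\ge0$ and all principal submatrices of $M(x,X)$ of order $k$ are positive semidefinite. Let $\cR_{s^3}\supseteq\cR_3$ be defined in the same way, using only the submatrices of order three that contain the last row. The vector $(e,-1)$ lies in the kernel of $M(x,X)$ and has no zero entry. Hence $M(x,X)\succeq0$ as soon as one principal submatrix of order $n$ is positive semidefinite, and $\cR_n=\cR_{n+1}$.

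For $\cR\subseteq\cA$, let $\cS^\kappa(\cR)$ be the set of $(x,y)\in\Delta^n\times\RR^n$ for which some $X$ satisfies $(x,X)\in\cR$ and, for all $j$,
\begin{equation}\label{eq:link}
x_j^\kappa\le y_j\le x_j,\qquad
\begin{cases}
y_j^{2/\kappa}\le X_{jj}\le y_j&\text{if }\kappa<2,\\
X_{jj}^{\kappa/2}\le y_j\le X_{jj}&\text{if }\kappa\ge2.
\end{cases}
\end{equation}
Then \textbf{PRS} is $\cS^\kappa(\cR_n)$ and \textbf{PRs$^3$} is $\cS^\kappa(\cR_{s^3})$. The relaxation \textbf{PR} imposes only $X\ge0$, and \textbf{PRs} adds the $2\times2$ minors. Each of these four may be strengthened by the RPT inequalities
\begin{equation}\label{eq:rpt}
y_i\ge\sum_{j=1}^nX_{ij}^\kappa/x_j^{\kappa-1},\qquad i=1,\dots,n,
\end{equation}
where $0/0=0$. Together with \textbf{P}, this gives the nine relaxations of~\cite{DK}.

For $\kappa=2$, we study a much larger class.

\begin{definition}
An \emph{$(N,k)$-relaxation} is a set $\cR\supseteq\cK$ that is the solution set in $\cA$ of $N\ge1$ LMIs of order at most $k$, whose entries are arbitrary affine functions of $(x,X)$.
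\end{definition}

Linear inequalities count as LMIs of order one, so $\cR_{s^3}$ is an $(n^2,3)$-relaxation. For $\cK\subseteq\cR\subseteq\cA$, we write $\Gamma(\cR)$ for the worst-case gap of $\{(x,\diag(X)):(x,X)\in\cR\}$ as a relaxation of $\cS^2$. If $\cR\subseteq\cR_2$, this set equals $\cS^2(\cR)$.

A point $(x,X)\in\cA$ defines a linear functional $L$ on polynomials of degree at most two by $L(1)=1$, $L(\xi_j)=x_j$ and $L(\xi_i\xi_j)=X_{ij}$. The value $L(f)$ depends only on the restriction of $f$ to $\Delta^n$. The semidefinite constraints of $\cR_k$ say that $L(\ell^2)\ge0$ for every $k$-sparse $\ell$. If $F=c+\sum_j(\alpha_j\xi_j+\beta_j\xi_j^2)$ is nonnegative on $\Delta^n$ and $\beta\ge-e$, then
\begin{equation}\label{eq:test}
\Gamma(\cR)\ge-L(F)\qquad\text{for every }(x,X)\in\cR.
\end{equation}

\subsection{Star points}

Given numbers $x_l,w_l$ for $l=1,\dots,r$, there is a unique $(x,X)\in\cA$ whose leading $r\times r$ block of $X$ is diagonal with entries $w_l$. We call it a \emph{star point}. It depends affinely on the given numbers. When $0<w_l\le x_l$ for all $l$, we put
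\[
t_l=\frac{w_l}{x_l},\qquad\pi_l=\frac{x_l^2}{w_l},\qquad\Pi=\sum_{l=1}^r\pi_l,\qquad p^l=t_le^l+(1-t_l)e^n.
\]
Equivalently, $x_l=\pi_lt_l$ and $w_l=\pi_lt_l^2$, where $t_l\in(0,1]$ and $\pi_l>0$ are arbitrary. Checking the monomials in $\xi_1,\dots,\xi_r$ gives
\begin{equation}\label{eq:signed}
L(f)=\sum_{l=1}^r\pi_lf(p^l)+(1-\Pi)f(e^n).
\end{equation}
For $\Pi\le1$, this decomposition appears in the proof of~\cite[Theorem 3]{DK}. We also use it when $\Pi>1$.

\begin{lemma}\label{lem:star}
Consider a star point with $0<w_l\le x_l$ for all $l$. If $\Pi\le1$, then it lies in $\cK$. In all cases, with $t_0=\min_lt_l$ and $g_l=t_0/t_l$, the polynomial
\[
F=(1-\xi_n-t_0)^2+\sum_{l=1}^r\big[2t_0(1-g_l)\xi_l-(1-g_l^2)\xi_l^2\big]
\]
satisfies $L(F)=t_0^2(1-\Pi)$. Moreover, $F\ge0$ on $\Delta^n$, and $L'(F)\ge0$ for the functional $L'$ of any point of $\cR_n$.
\end{lemma}
\begin{proof}
The first statement follows from~\eqref{eq:signed}. Substituting $1-\xi_n=\sum_l\xi_l$, we obtain
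\[
F=\Big(\sum_{l=1}^rg_l\xi_l-t_0\Big)^2+2\sum_{l<l'\le r}(1-g_lg_{l'})\xi_l\xi_{l'}\qquad\text{on }\Delta^n.
\]
Since $0<g_l\le1$, this proves the last statement. It also gives $F(p^l)=0$ and $F(e^n)=t_0^2$, and then~\eqref{eq:signed} gives $L(F)$.
\end{proof}

\section{Principal Minors versus the Full Constraint}\label{sec:conj}

For $n\le3$, we have $\cR_{s^3}=\cR_n$, so \textbf{PRs$^3$} and \textbf{PRS} coincide. We begin with an example that separates them for $n=4$ and $\kappa=2$. Let
\[
M(x,X)=\frac1{57}\begin{bmatrix}
2&0&0&2&4\\0&2&0&4&6\\0&0&2&6&8\\2&4&6&27&39\\4&6&8&39&57
\end{bmatrix}.
\]
Taking Schur complements with respect to the diagonal entries equal to $2/57$ shows that $(x,X)\in\cR_3$. This is a star point with $t=(\frac12,\frac13,\frac14)$, and Lemma~\ref{lem:star} gives
\[
16F=(3-4\xi_4)^2+4\xi_1-12\xi_1^2+2\xi_2-7\xi_2^2,\qquad L(16F)=-\tfrac1{57}.
\]
Hence $(x,\diag(X))$ lies in \textbf{PRs$^3$} but not in \textbf{PRS}. The next result covers all exponents and much larger submatrices.

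\begin{theorem}\label{thm:conj}
Let $\kappa>1$ and $n\ge4$. Then $\cS^\kappa(\cR_{n-1})\ne\cS^\kappa(\cR_n)$. In particular, \textbf{PRs$^3$} strictly contains \textbf{PRS}, and Conjecture 2 of~\cite{DK} is false.
\end{theorem}
\begin{proof}
Take distinct $t_1,\dots,t_r\in(0,1)$ and positive $\bar\pi_1,\dots,\bar\pi_r$ with sum one. Let $(x,X)$ be the star point with $\pi=(1+\epsilon)\bar\pi$. We first show that it lies in $\cR_{n-1}$ for all small $\epsilon>0$.

Let $\ell$ be $(n-1)$-sparse, so that at least two of its coefficients vanish. We claim that if $\ell(p^l)=0$ for all $l$, then $\ell(e^n)=0$. Otherwise, we may assume $\ell(e^n)=v_0+v_n=1$. Then $v_l=0$ for some $1\le l\le r$, and $0=\ell(p^l)=1-v_nt_l$. Thus $v_n=1/t_l>1$. So $v_0$ and $v_n$ are nonzero, and $l$ is unique because the $t_l$ are distinct. Only one coefficient vanishes, which is a contradiction.

Therefore, for each of the finitely many supports, $\ell(e^n)$ is a fixed linear combination of the values $\ell(p^l)$. This gives a constant $C$ with $\ell(e^n)^2\le C\sum_l\bar\pi_l\ell(p^l)^2$ for all $(n-1)$-sparse $\ell$. By~\eqref{eq:signed}, $L(\ell^2)\ge0$ when $\epsilon\le1/C$. In particular $X_{nn}\ge0$, and the other entries of $X$ are nonnegative by construction.

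Next, we choose $y$ satisfying~\eqref{eq:link} so that any $X'$ satisfying~\eqref{eq:link} with the same $y$ has
\begin{equation}\label{eq:mono}
X'_{nn}\le X_{nn}\quad\text{and}\quad X'_{ll}\ge X_{ll}\quad(l\le r).
\end{equation}
For the polynomial $F$ of Lemma~\ref{lem:star}, this gives $L'(F)\le L(F)=-\epsilon t_0^2<0$. Hence $(x,X')\notin\cR_n$, and the theorem follows.
\begin{itemize}
\item Case 1: $\kappa\ge2$. Put $y_l=X_{ll}$ for $l\le r$ and $y_n=X_{nn}^{\kappa/2}$. Since $x_j^2\le X_{jj}\le x_j$, both~\eqref{eq:link} and~\eqref{eq:mono} hold.
\item Case 2: $\kappa<2$. Put $y_l=X_{ll}^{\kappa/2}$ for $l\le r$ and $y_n=X_{nn}$. Then~\eqref{eq:mono} holds, and so does~\eqref{eq:link} provided that
\[
X_{ll}^{\kappa/2}<x_l\quad(l\le r)\qquad\text{and}\qquad X_{nn}>x_n^\kappa.
\]
By continuity, it suffices to arrange this at $\epsilon=0$. Choose distinct $\bar\pi_l$ with $\bar\pi_1=1-b$, and let $t_l=\bar\pi_l^{\,q}$ with $q=\kappa/(2\kappa-2)>1$. Then $X_{ll}^{\kappa/2}/x_l=\bar\pi_l^{\kappa-1}<1$. Also,
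\[
x_n=\sum_l\bar\pi_l(1-t_l)\le(q+1)b,\qquad X_{nn}=\sum_l\bar\pi_l(1-t_l)^2\ge b(1-b)^2.
\]
Since $\kappa>1$, we obtain $X_{nn}>x_n^\kappa$ for small $b>0$.\qedhere
\end{itemize}
\end{proof}

\section{Worst-Case Gaps for $\kappa=2$}\label{sec:quad}

We now quantify the loss for $\kappa=2$. We use one standard fact twice. If an LMI $A(z)\succeq0$ holds in a neighborhood of $\bar z$, then the kernel of $A(\bar z)$ is contained in the kernel of every $A(z)$. After removing this kernel and applying a congruence, we may therefore assume that $A(\bar z)=I$. We call this \emph{normalizing at $\bar z$}. It preserves the solution set and does not increase the order.

\subsection{Exactness requires a block of order $n$}

The relaxation $\cR_n$ is exact by~\cite[Proposition 5.7]{BDDK}. The following degree argument, of the kind used in~\cite{HV}, shows that its block order is the smallest possible.

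\begin{proposition}\label{prop:order}
Let $n\ge3$. If $\cR$ is an $(N,k)$-relaxation with $\Gamma(\cR)=0$, then $k\ge n$.
\end{proposition}
\begin{proof}
Restrict the LMIs to the star points with $x_1=\dots=x_r=a$, and view them as LMIs in $(a,w)$. Let $\Omega=\{(a,w):0<w_l<a\text{ for all }l\}$. By Lemma~\ref{lem:star} and~\eqref{eq:test}, a point of $\Omega$ is feasible exactly when $\Pi=a^2\sum_l1/w_l\le1$. The hypersurface $\Sigma=\Omega\cap\{\Pi=1\}$ contains the point $a=1/(2r)$, $w_l=a/2$. Normalize the LMIs at a nearby point with $\Pi<1$. Their determinants are then nonzero polynomials of degree at most $k$. Their product $Q$ vanishes on $\Sigma$, since $\Sigma$ lies in the boundary of the feasible set.

The polynomial $P=(1-\Pi)\prod_lw_l$ has degree $r+1=n$. It equals $P_1w_r-P_0$, where
\[
P_1=\Big(1-a^2\sum_{l<r}\frac1{w_l}\Big)\prod_{l<r}w_l,\qquad P_0=a^2\prod_{l<r}w_l.
\]
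No variable divides $P_1$, so $P_0$ and $P_1$ are coprime and $P$ is irreducible. Locally, $\Sigma$ is the graph $w_r=P_0/P_1$, so $Q$ vanishes identically under this substitution. By Gauss's lemma, $P$ divides $Q$. Hence $P$ divides one of the determinants, and $k\ge n$.
\end{proof}

\subsection{The sharp constant for small blocks}

We first improve the guarantee $1/4$ by rounding the points of $\cR_{s^3}$.

\begin{theorem}\label{thm:upper}
For every $n$, we have $\Gamma(\cR_{s^3})\le4/27$.
\end{theorem}
\begin{proof}
Let $(x,X)\in\cR_{s^3}$, $y=\diag(X)$ and $\beta\ge-e$. Put $J^+=\{j:\beta_j>0\}$, $J^-=\{j:\beta_j\le0\}$ and $\sigma=x(J^-)$. If $\sigma=0$, replacing each $y_j$ with $x_j^2$ does not increase the objective. So assume $\sigma>0$.

Let $s_i=(y_i-x_i^2)^{1/2}$, and let $\rho\ge0$ be the largest solution of
\begin{equation}\label{eq:rho}
\sum_{i\in J^+}\min\{x_i,\rho s_i\}=\sigma\rho^2.
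\end{equation}
Put $a_i=\min\{x_i,\rho s_i\}$ for $i\in J^+$ and $t=\sigma+\sum_{i\in J^+}a_i=\sigma(1+\rho^2)\le1$. Define a random point $Z\in\Delta^n$ as follows.
\begin{itemize}
\item For each $l\in J^-$, with probability $x_l/t$, set $Z_l=t$, set the other coordinates in $J^-$ to zero, and set $Z_i=x_i-a_i$ for $i\in J^+$.
\item If $\rho>0$, with the remaining probability $\rho^2/(1+\rho^2)$, set all coordinates in $J^-$ to zero and set $Z_i=x_i+a_i/\rho^2$ for $i\in J^+$.
\end{itemize}
Then $\EE Z=x$. For $i\in J^+$, the variance of $Z_i$ is $a_i^2/\rho^2\le s_i^2$ (or zero if $\rho=0$), so $\EE Z_i^2\le y_i$. For $l\in J^-$, we have $\EE Z_l^2=tx_l\ge ty_l$. Consequently,
\begin{equation}\label{eq:loss}
\EE\sum_j(\alpha_jZ_j+\beta_jZ_j^2)\le\alpha^Tx+\beta^Ty+(1-t)\,y(J^-).
\end{equation}

It remains to bound $y(J^-)$. Let $S=\{i\in J^+:\rho s_i<x_i\}$, $s=\sum_{i\in S}s_i$ and $u=1-x(S)\ge\sigma$. Then $t=u+\rho s$. We also have $s\le\sigma\rho$. For $\rho>0$, this follows from~\eqref{eq:rho}. For $\rho=0$, we must have $s=0$, since otherwise the left side of~\eqref{eq:rho} grows linearly near zero and a positive solution exists. Therefore, $s^2\le\sigma\rho s\le u(t-u)$.

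The $3\times3$ constraints give $X_{ij}\le x_ix_j+s_is_j$. Using $X\ge0$, we obtain
\[
y(J^-)\le\sum_{i,j\notin S}X_{ij}=L\big((1-\xi(S))^2\big)\le u^2+s^2\le ut\le t^2.
\]
Thus the last term of~\eqref{eq:loss} is at most $t^2(1-t)\le4/27$.
\end{proof}

For the matching lower bound, we need a lemma. It says that if a few small LMIs accept the central part of a cube, then they accept a point near some vertex. The proof combines two standard ideas. The first is the replacement of a small LMI by linear inequalities (see the discussion in~\cite{SP}). The second is that a large subset of the discrete cube has its centroid near the center, as in Chang's level-one inequality. In the rest of this subsection, $\theta=2/3$.

\begin{lemma}\label{lem:cube}
Let $0<\delta\le1/3$. Let $K\subseteq\RR^r$ be defined by $N\ge1$ LMIs of order at most $k$, and suppose that $K$ contains
\[
Q=\{b\in[0,1]^r:\|b-\theta e\|_1\le\delta r\}.
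\]
If $3N(5/\delta^2)^k<\exp(2\delta^2r)$, then some $b\in\{0,1\}^r$ satisfies $|e^Tb-\theta r|\le\delta r$ and $\theta e+(1-\delta)(b-\theta e)\in K$.
\end{lemma}
\begin{proof}
Let $b$ have independent Bernoulli$(\theta)$ entries, and put $z=b-\theta e$. Fix one of the LMIs. Since $Q\supseteq\theta e+[-\delta,\delta]^r$, we can normalize it at $\theta e$. At the point $\theta e+h$, it then reads $B(h)\preceq I$, where $B$ is linear. The same inclusion gives $\|B(h)\|\le\|h\|_\infty/\delta$ in the spectral norm, so $\|B(z)\|\le1/\delta$.

For a unit vector $v$, let $E_v$ be the event $v^TB(z)v>1$. Suppose that it has positive probability, and put $\bar z=\EE[z\mid E_v]$. The point $\theta e+\bar z$ lies in $[0,1]^r$ and violates the LMI. Hence $\|\bar z\|_1>\delta r$. Choose $\varsigma\in\{-1,1\}^r$ with $\varsigma^T\bar z=\|\bar z\|_1$. Hoeffding's lemma~\cite{Ho} gives $\EE\exp(\lambda z_l)\le\exp(\lambda^2/8)$ for all real $\lambda$. Together with Jensen's inequality, this yields
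\[
\Pr(E_v)\exp(4\delta\|\bar z\|_1)\le\EE\exp(4\delta\,\varsigma^Tz)\le\exp(2\delta^2r).
\]
Thus $\Pr(E_v)\le\exp(-2\delta^2r)$.

Take a $(\delta^2/2)$-net of the unit sphere with at most $(1+4/\delta^2)^k\le(5/\delta^2)^k$ points. If $E_v$ fails for every $v$ in the net, then
\[
\lambda_{\max}(B(z))\le1+\delta^2\|B(z)\|\le1+\delta,
\]
and so $B((1-\delta)z)\preceq I$. Finally, Hoeffding's inequality gives $\Pr(|e^Tz|>\delta r)\le2\exp(-2\delta^2r)$. A union bound over this event and the nets of all the LMIs completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\tau\le1/2$, and let $\cR$ be an $(N,k)$-relaxation with
\[
\ln(3N)+k\ln(20/\tau^4)<\tau^4(n-1)/2.
\]
Then $\Gamma(\cR)\ge4/27-2\sqrt\tau$.
\end{theorem}
\begin{proof}
Put $\delta=\tau^2/2$. To each $b\in\RR^r$, we assign the star point with
\[
x_l=\theta/r,\qquad w_l=\theta t_l/r,\qquad\text{where }t_l=\tau+(1-\tau)b_l.
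\]
This map is affine. Hence the set $K$ of vectors $b$ whose star point lies in $\cR$ is defined by $N$ LMIs of order at most $k$.

We check that $Q\subseteq K$. Let $\bar t=\tau+(1-\tau)\theta=\theta(1+\tau/2)$. For $b\in Q$, we have $t_l\in[\tau,1]$, and so $1/t_l\le(1+|b_l-\theta|/\tau)/\bar t$. It follows that
\[
\Pi=\frac\theta r\sum_l\frac1{t_l}\le\frac\theta{\bar t}\Big(1+\frac\delta\tau\Big)=1.
\]
By Lemma~\ref{lem:star}, the star point lies in $\cK\subseteq\cR$.

Now let $b$ be given by Lemma~\ref{lem:cube}, let $H=\{l:b_l=1\}$, and consider the star point of $\theta e+(1-\delta)(b-\theta e)$. It lies in $\cR$ and satisfies
\[
|H|\ge(\theta-\delta)r,\qquad t_l\ge\theta+\frac{1-\delta}3\quad(l\in H),\qquad\frac1r\sum_lt_l\le\theta+\frac\tau3+\delta.
\]
With $U=1-\xi_n$, define the separable polynomial
\[
F=\frac{\sqrt\tau}2+\frac{(U-\theta)^2}{2\sqrt\tau}+\sum_{l\in H}\xi_l(\theta-\xi_l).
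\]
The first two terms add up to at least $|U-\theta|$. On $\Delta^n$, we have $\xi_l\le U$, so the last term is at least $\xi(H)(\theta-U)\ge-|U-\theta|$. Hence $F\ge0$ on $\Delta^n$, and its quadratic coefficients are at least $-1$.

At our star point, $L(U)=\theta$ and $L(U^2)=\sum_lw_l$. Thus $L((U-\theta)^2)\le\theta(\tau/3+\delta)\le\tau$, and
\[
L(F)\le\sqrt\tau-\frac\theta r\sum_{l\in H}(t_l-\theta)\le\sqrt\tau-\frac{\theta(\theta-\delta)(1-\delta)}3\le\sqrt\tau+\delta-\frac4{27}.
\]
Since $\delta\le\sqrt\tau$, the result follows from~\eqref{eq:test}.
\end{proof}

We have not optimized the dependence on $\tau$. Since $\ln\binom{n+1}k=o(n)$ for $k=o(n)$, the two theorems give the following.

\begin{corollary}
Any sequence of $(N,k)$-relaxations with $k+\ln N=o(n)$ has worst-case gap at least $4/27-o(1)$. The gaps of $\cR_{s^3}$, and of $\cR_k$ for $3\le k=o(n)$, converge to $4/27$ as $n\to\infty$.
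\end{corollary}

\begin{remark}\label{rem:aux}
Theorem~\ref{thm:lower} fails if variables other than $(x,X)$ are allowed. For a positive integer $q$, cover $\Delta^n$ by the boxes $\prod_j[a_j/q,(a_j+1)/q]$ with $a\in\mathbb Z^n_+$ and $e^Ta\le q$. There are at most $(n+1)^q$ of them. On each box, bound $y_j$ below by $x_j^2$ and above by the secant, so that $0\le y_j-x_j^2\le x_j/q$. The convex hull of the union of these pieces has gap at most $1/q$. For fixed $q$, it has a disjunctive second-order cone formulation of polynomial size.
\end{remark}

\subsection{The rate for large principal submatrices}

We next determine how the gap decreases as $k$ approaches $n$. Our lower bound also allows products of higher degree, which introduce additional variables. For an integer $d\ge0$, let $\cR_{k,d}$ be the set of $(x,X)\in\cA$ whose functional $L$ extends linearly to polynomials of degree at most $d+2$, so that it is zero on the polynomials vanishing on $\Delta^n$ and
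\begin{equation}\label{eq:hier}
L(\xi^\gamma)\ge0\quad(|\gamma|\le d+2),\qquad L(\xi^\gamma\ell^2)\ge0\quad(|\gamma|\le d,\ \ell\ k\text{-sparse}).
\end{equation}
Here $\xi^\gamma$ is a monomial of degree $|\gamma|$. We have $\cK\subseteq\cR_{k,d}\subseteq\cR_{k,0}=\cR_k$. For $d\ge1$, the constraints~\eqref{eq:hier} imply the RPT inequalities~\eqref{eq:rpt} with $\kappa=2$, because $X_{ii}=\sum_jL(\xi_j\xi_i^2)$ and $x_jL(\xi_j\xi_i^2)\ge X_{ij}^2$.

\begin{theorem}\label{thm:cubic}
Let $3\le k\le n-1$, $d\ge0$ and $m=n-k+1$. Then
\[
\frac1{576(d+1)^2}\Big(\frac mn\Big)^3\le\Gamma(\cR_{k,d})\le\Gamma(\cR_k)\le4\Big(\frac mn\Big)^3.
\]
\end{theorem}

\begin{proof}[Proof of the lower bound]
Take the star point with
\[
t_l=\frac r{(d+1)(r+l)},\qquad\pi_l=\frac{1+\epsilon}r,\qquad\epsilon=\frac{m^3}{192r^3},
\]
and extend $L$ by formula~\eqref{eq:signed}. A monomial that contains one of $\xi_1,\dots,\xi_r$ vanishes at $e^n$, so~\eqref{eq:hier} holds for it. Only the powers of $\xi_n$ remain.

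Let $0\le j\le d$ and let $\ell$ be $k$-sparse, so that at least $m\ge2$ of its coefficients vanish. To prove $L(\xi_n^j\ell^2)\ge0$, we may assume $\ell(e^n)=v_0+v_n=1$. For each $1\le l\le r$ with $v_l=0$, we have
\[
\ell(p^l)=1-v_nt_l=\frac{l-\nu}{r+l},\qquad\text{where }\nu=\frac{rv_n}{d+1}-r.
\]
\begin{itemize}
\item Case 1: $v_0v_n\ne0$. There are at least $m$ such integers $l$. The sum of $(l-\nu)^2$ over them is at least $m(m^2-1)/12$.
\item Case 2: $v_0v_n=0$. Then $v_n\in\{0,1\}$, so $\nu\le0$, and there are at least $m-1$ such integers. The sum is at least $1^2+\dots+(m-1)^2\ge m(m^2-1)/12$.
\end{itemize}
Since $m(m^2-1)/12\ge m^3/16$, we obtain $\sum_l\ell(p^l)^2\ge m^3/(64r^2)$. Also, $t_l<1/(d+1)$ implies $(1-t_l)^j\ge1/3$. Therefore,
\[
L(\xi_n^j\ell^2)\ge\frac1{3r}\cdot\frac{m^3}{64r^2}-\epsilon=0.
\]
In particular, $L(\xi_n^{d+2})\ge0$. By~\eqref{eq:signed}, $L(\xi_n^j)$ is nonincreasing in $j$, so all of~\eqref{eq:hier} holds.

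In Lemma~\ref{lem:star}, we now have $t_0=1/(2(d+1))$ and $g_l\ge1/2$. Hence~\eqref{eq:test} applies to $\frac43F$ and gives $\Gamma(\cR_{k,d})\ge\frac43\epsilon t_0^2=m^3/(576r^3(d+1)^2)$.
\end{proof}

\begin{proof}[Proof of the upper bound]
If $m>n/3$, the bound follows from Theorem~\ref{thm:upper}. So let $q=\lfloor n/m\rfloor\ge3$. Fix $(\alpha,\beta)$ with $\beta\ge-e$, define $J^+$ and $J^-$ as before, and let $z^*$ be the minimum over $\cS^2$. We may assume that both index sets are nonempty, since otherwise \textbf{P} is already exact~\cite[Proposition 10]{DK}.

Let $(x,X)\in\cR_k$. By mixing it with a small multiple of $(e/n,I/n)$ and passing to the limit, we may assume that $L(\ell^2)>0$ for every $k$-sparse $\ell$ that is not identically zero on $\Delta^n$. As in the proof of~\cite[Theorem 3]{DK}, add $X_{ll'}(e^l-e^{l'})(e^l-e^{l'})^T$ to $X$ for all $l<l'$ in $J^-$. This preserves feasibility and the strict inequalities, and it does not increase the objective. We may thus assume $X_{ll'}=0$ for distinct $l,l'\in J^-$. Put $y=\diag(X)$ and $t_l=y_l/x_l\in(0,1]$ for $l\in J^-$.

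\emph{Step 1: merging similar coordinates.} The function $\varphi(t)=\min_{l\in J^-}(\alpha_l+\beta_lt)$ is concave with slopes in $[-1,0]$. For a nonempty $G\subseteq J^-$, let
\[
t_G=\frac{y(G)}{x(G)},\qquad\operatorname{loss}(G)=x(G)\varphi(t_G)-\sum_{l\in G}x_l\varphi(t_l).
\]
Suppose that the numbers $t_l$, $l\in G$, span an interval of length $\lambda_G$, and that the slope of $\varphi$ drops by $\eta_G$ in the interior of this interval. There, $\varphi$ exceeds its chord by at most $\lambda_G\eta_G/4$. Since $t_G$ is the $x$-weighted mean of the $t_l$, we get $\operatorname{loss}(G)\le x(G)\lambda_G\eta_G/4$.

If $|J^-|\ge k-1=n-m$, sort $J^-$ by $t_l$ and take $q-1$ disjoint groups of $m$ consecutive indices. Each of $x(G)$, $\lambda_G$ and $\eta_G$ has sum at most one over these groups. By the AM-GM inequality, so does $(x(G)\lambda_G\eta_G)^{1/3}$. Hence some group $A$ satisfies
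\begin{equation}\label{eq:A}
\operatorname{loss}(A)\le\frac1{4(q-1)^3}\le\frac2{(q+1)^3}\le2\Big(\frac mn\Big)^3.
\end{equation}
If $|J^-|\le k-2$, let $A$ be any singleton, so that $\operatorname{loss}(A)=0$.

Let $\mathcal P$ be the partition of $J^-$ into $A$ and singletons. For each $i\in J^+$, every linear combination of $1$, $\xi_i$ and the $\xi(G)$, $G\in\mathcal P$, agrees on $\Delta^n$ with a $k$-sparse function. This is clear if $|J^-|\le k-2$. Otherwise, it follows from $\xi(A)=1-\sum_{j\notin A}\xi_j$. So the form $(f,g)\mapsto L(fg)$ is positive semidefinite on the span of these functions.

\emph{Step 2: an orthogonal decomposition.} Put $\chi_G=\xi(G)/t_G$ for $G\in\mathcal P$, $\chi_0=1-\sum_{G\in\mathcal P}\chi_G$ and $t_0=0$. In the sums below, $G$ ranges over $\mathcal P\cup\{0\}$. The vanishing of the entries $X_{ll'}$ gives
\[
L(\chi_G\chi_{G'})=0\quad(G\ne G'),\qquad\pi_G:=L(\chi_G)=L(\chi_G^2)>0.
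\]
We have $\sum_G\pi_G=1$, and $\pi_Gt_G=x(G)$ for $G\in\mathcal P$. For $i\in J^+$, define $z_i^G=L(\chi_G\xi_i)/\pi_G$. Then
\begin{equation}\label{eq:bessel}
\sum_{i\in J^+}z_i^G=1-t_G,\qquad\sum_G\pi_Gz_i^G=x_i,\qquad\sum_G\pi_G(z_i^G)^2\le y_i.
\end{equation}
The first relation uses $\xi(J^-)=\sum_Gt_G\chi_G$, and the last one is Bessel's inequality. Since $X\ge0$, we have $z^G\ge0$ for $G\in\mathcal P$. The vector $z^0$ may have negative entries.

\emph{Step 3: the convex coordinates.} Let $f(z)=\sum_{i\in J^+}(\alpha_iz_i+\beta_iz_i^2)$ and $V(s)=\min\{f(z):z\ge0,\ \sum_iz_i=s\}$ for $s\in[0,1]$. The minimizer has entries $(\lambda(s)-\alpha_i)_+/(2\beta_i)$ for a nondecreasing function $\lambda$. So the multipliers $\mu_i(s)=(\alpha_i-\lambda(s))_+$ are nonincreasing in $s$. The gradient inequality at the minimizer gives
\[
f(z)\ge V(s)+\mu(s)^Tz\qquad\text{for all real $z$ with }\textstyle\sum_iz_i=s.
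\]
For $G\in\mathcal P$, we have $\mu(1-t_G)^Tz^G\ge\mu(1)^Tz^G$ because $z^G\ge0$. For $G=0$, the two sides are equal. Hence~\eqref{eq:bessel} yields
\begin{align*}
\sum_{i\in J^+}(\alpha_ix_i+\beta_iy_i)\ge\sum_G\pi_Gf(z^G)&\ge\sum_G\pi_GV(1-t_G)+\sum_{i\in J^+}\mu_i(1)x_i\\
&\ge\sum_G\pi_GV(1-t_G).
\end{align*}
Placing mass $t$ on the best single coordinate of $J^-$ shows that $V(1-t)+t\varphi(t)\ge z^*$ for $t\in[0,1]$. Also, $\alpha_lx_l+\beta_ly_l\ge x_l\varphi(t_l)$ for $l\in J^-$. Adding these inequalities, we conclude that
\[
\alpha^Tx+\beta^Ty\ge z^*-\sum_{G\in\mathcal P}\operatorname{loss}(G)=z^*-\operatorname{loss}(A),
\]
and~\eqref{eq:A} completes the proof.
\end{proof}

Since $n-k\le m\le2(n-k)$, the gap is $\Theta((1-k/n)^3)$ for each fixed $d$.

\section{Worst-Case Gaps for $\kappa\ne2$}\label{sec:other}

For other exponents, even the full semidefinite constraint leaves a gap. The cause is the link~\eqref{eq:link} between $y$ and $X$. Let $\cT^*$ be the set of $(x,y)$ for which some $X$ satisfies $(x,X)\in\cK$, \eqref{eq:link} and~\eqref{eq:rpt}. This relaxation uses the exact lifted hull $\cK$, so it is contained in all nine relaxations of~\cite{DK}.

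\begin{theorem}\label{thm:other}
Let $\cT$ be $\cT^*$ or any of the nine relaxations.
\begin{itemize}
\item If $1<\kappa<2$ and $n\ge1+\kappa^{2/(2-\kappa)}$, then $\Gamma(\cT)=c_\kappa$.
\item If $\kappa>2$ and $n\ge2$, then $c_{\kappa/2}\le\Gamma(\cT)\le c_\kappa$.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bounds hold because $\cT$ is contained in \textbf{P}. For the lower bounds, it suffices to consider $\cT^*$. Fix $t\in(0,1)$ and take the star point with $t_l=t$ and $\pi_l=1/r$. It lies in $\cK$, and
\[
x_l=t/r,\quad X_{ll}=t^2/r\quad(l\le r),\qquad x_n=1-t,\qquad X_{nj}=(1-t)x_j\quad(j\le n).
\]
Set $y_n=(1-t)^\kappa$. Then~\eqref{eq:link} and~\eqref{eq:rpt} hold for the index $n$.

Let $h(s)=s^\kappa-(1-t)^\kappa-\kappa(1-t)^{\kappa-1}(s-1+t)$, which is positive on $[0,1]$ except at $s=1-t$. Up to a constant, $Ch(\xi_n)-\sum_{l\le r}\xi_l^\kappa$ is an admissible objective for every $C>0$. On $\Delta^n$, it is at least $Ch(\xi_n)-(1-\xi_n)^\kappa$, so its minimum tends to $-t^\kappa$ as $C\to\infty$. Its linearization at $(x,y)$ equals $-\sum_{l\le r}y_l$. Any feasible choice of $y_1,\dots,y_r$ therefore gives $\Gamma(\cT^*)\ge\sum_{l\le r}y_l-t^\kappa$.
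\begin{itemize}
\item Case 1: $\kappa<2$. Take $t=\kappa^{-1/(\kappa-1)}$ and $y_l=t/r$. Inequality~\eqref{eq:rpt} holds because $X_{lj}\le x_j$, so that its right side is at most $\sum_jX_{lj}=x_l$. The only nontrivial part of~\eqref{eq:link} is $(t/r)^{2/\kappa}\le t^2/r$. This is equivalent to $r^{2-\kappa}\ge\kappa^2$, which is our assumption on $n$. The gap is at least $t-t^\kappa=c_\kappa$.
\item Case 2: $\kappa>2$. Take $y_l=X_{ll}=t^2/r$, which satisfies~\eqref{eq:link}. The right side of~\eqref{eq:rpt} is $t^{\kappa+1}/r+(1-t)(t/r)^\kappa\le t^\kappa/r\le y_l$. The gap is at least $\max_t(t^2-t^\kappa)=c_{\kappa/2}$.\qedhere
\end{itemize}
\end{proof}

For example, the nine worst-case gaps coincide for $n\ge3$ when $\kappa=1.25$, and for $n\ge7$ when $\kappa=1.5$. The supremum over $n$ of the gap of \textbf{PRS} tends to $1/4$ as $\kappa$ increases to $2$, although it is zero at $\kappa=2$.

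\section{Conclusion}

We analyzed the worst-case behavior of conic relaxations of a separable power function over the standard simplex. For $\kappa=2$, the $3\times3$ relaxation is not exact when $n\ge4$. Nevertheless, its guarantee of $4/27$ is asymptotically the best one available from subexponentially many LMIs of sublinear order in $(x,X)$. For $1<\kappa<2$ and large $n$, the guarantee of Dey and Kocuk for their weakest relaxation is attained by their strongest one. These results are consistent with the experiments in~\cite{DK}, which use random objectives and $n\le10$.

Several questions remain. We do not know whether the factor $(d+1)^{-2}$ in Theorem~\ref{thm:cubic} is the true dependence on $d$. We have also not determined the exact limiting gap of \textbf{PRs$^3$} with the RPT inequalities for $\kappa=2$, or the exact gaps for $\kappa>2$.

\end{document}
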